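# Sharp exponents for the guaranteed basin of attraction of bilinear systems with a weakly actuated unstable mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a basin of attraction can be guaranteed for a single-input discrete-time bilinear system when noise-free data determine its linear part and only a norm bound is available for its bilinear part. We answer for a state matrix with generic spectrum, as the input gain $\sigma$ of one real unstable mode $\lambda$ tends to zero and the other modes, of spectral radius $\rho$, stay controllable. The matrix inequality of Bisoffi, De Persis and Tesi certifies a ball of radius of order $\sigma^2$, and no bounded convex robustly invariant set achieves a better order, under any feedback. Without convexity, the best order is still $\sigma^2$ if $\rho>1$. If $\rho<1$, it is $\sigma^\gamma$ with $\gamma=1+\ln|\lambda|/\ln(|\lambda|/\rho^2)<2$, and an explicit controller attains it. Exact knowledge of the bilinear part leaves the worst-case order at $\sigma^2$ if and only if $1<\lambda<\rho^2$.

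## 1. Introduction

A data-based design for a nonlinear system usually returns a controller together with a set of initial states from which convergence is certified. For the bilinear system $x^+=Ax+Bu+Dxu$, the design in [1] obtains both from one experiment and a bound $\|D\|\le\delta$. Like its model-based precursor [2], it uses linear feedback and a quadratic Lyapunov function.

Later work has introduced rational feedback [3], sum-of-squares programs [4, 5] and noisy data [6]; see the tutorial [7]. In these designs the Lyapunov function is quadratic in the state of the bilinear model, while polyhedral sets are used in [8]. Such results bound the achievable basin from below. They leave open whether a small basin is due to the certificate, to the feedback, to ignorance of $D$, or to the plant itself. Limits valid for all controllers have been studied for other uncertain systems [9, 10], but we know of none for the problem of [1].

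Our aim is to separate these causes. Since every radius considered below is proportional to $1/\delta$, the bound $\delta$ cannot tell them apart. We therefore let the input gain $\sigma$ of a real unstable eigenvalue $\lambda$ tend to zero, and ask how fast the radius of the largest guaranteed ball vanishes. We assume that the data determine $(A,B)$, that the spectrum of $A$ is generic, and that the remaining modes are controllable. With $\rho$ their spectral radius, the orders are as follows.

| | $\rho<1$ | $1<\lambda<\rho^2$ | other cases with $\rho>1$ |
|---|---|---|---|
| design of [1] | $\sigma^2$ | $\sigma^2$ | $\sigma^2$ |
| best convex invariant set, any feedback | $\sigma^2$ | $\sigma^2$ | $\sigma^2$ |
| best invariant set, any feedback | $\sigma^\gamma$ | $\sigma^2$ | $\sigma^2$ |
| worst $D$, known or learned online | $\infty$ | $\sigma^2$ | at least $\sigma$ |

Here

$$\gamma:=1+\frac{\ln|\lambda|}{\ln(|\lambda|/\rho^2)}\in(1,2)\qquad\text{for }\rho<1. \tag{1}$$

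The last entry is exactly $\sigma$ if $A$ has at least three unstable eigenvalues. If it has two, we prove only the lower bound.

The exponent $\gamma$ is the main contribution. For uncertain linear systems, convexity costs nothing, because the convex hull of a robustly controlled invariant set is again such a set. Here it costs the unbounded factor $\sigma^{\gamma-2}$. For $\rho<1$, our controller thus outperforms every design that covers all $\|D\|\le\delta$ with one quadratic or convex polyhedral Lyapunov function, whatever the degree of its feedback law. In the opposite direction, for $1<\lambda<\rho^2$ the design of [1] is optimal up to a constant even among controllers that know $D$.

Several ideas come from elsewhere. Measuring a shrinking basin by a threshold exponent is customary in hydrodynamic stability [11]. Our controller is of act-and-wait type, a concept developed for delay systems [12]. Sign-definite quadratic drifts are known obstructions to local controllability [13], and linearly uncontrollable modes are the subject of the theory of control bifurcations [14]. Lemma 8 uses the return method and power series expansion [15], with a standard second-order openness argument [16].

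**Structure.** Section 2 states the problem. Section 3 determines what the norm bound guarantees, and Section 4 what knowledge of $D$ adds. Section 5 gives an example with explicit constants.

**Notation.** The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $\mathbb B_r:=\{x:|x|\le r\}$. We write $a\lesssim b$ if $a\le Cb$ for all $\sigma\in(0,\sigma_0]$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The positive constants $C$, $\sigma_0\le1$, $c_i$ and $C_i$ depend only on the triple $(\lambda,F,b)$ of Assumption 2.

## 2. System description and problem formulation

We study

$$x^+=Ax+Bu+Dxu,\qquad x\in\mathbb R^n,\ u\in\mathbb R,\ n\ge2, \tag{2}$$

under two assumptions, the first of which is that of [1].

**Assumption 1.** A number $\delta>0$ with $\|D\|\le\delta$ is known.

**Assumption 2.** With $x=(y,z)\in\mathbb R\times\mathbb R^{n-1}$,

$$A=\begin{bmatrix}\lambda&0\\0&F\end{bmatrix},\qquad B=\begin{bmatrix}\sigma\\ b\end{bmatrix},\qquad |\lambda|>1,\quad 0<\sigma\le1,$$

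and $(F,b)$ is controllable. The eigenvalues of $A$ are simple, nonzero and off the unit circle. Moreover, $\lambda$ is not a product of two, possibly equal, eigenvalues of $F$.

Let $\rho$ be the spectral radius of $F$, so that $\rho\notin\{0,1\}$ and $\rho^2\neq\lambda$. Fix a complex unit vector $q$ with $q^*F=\nu q^*$ and $|\nu|=\rho$. Set $\zeta:=q^*z$ and $\beta:=q^*b$, which is nonzero by controllability. We also write $B=\Lambda\bar B$, with $\Lambda:=\operatorname{diag}(\sigma,I)$ and $\bar B:=(1,b)$. The matrix $\Lambda$ commutes with $A$, and $(A,\bar B)$ is controllable.

An experiment of length $T$ gives the matrices $U_{0,T}$, $X_{0,T}$, $X_{1,T}$, $V_{0,T}$, whose columns are $u(t)$, $x(t)$, $x(t+1)$, $x(t)u(t)$ for $t=0,\dots,T-1$. We recall how they are used in [1].

**Fact 1** ([1, Lemmas 1–4, Proposition 1 and their proofs]). *Suppose that $P=P^\top=X_{0,T}Y^\top$ and*

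$$\begin{bmatrix}-P&0&YU_{0,T}^\top&YX_{1,T}^\top&-\delta YV_{0,T}^\top\\ \star&-\epsilon_1P&0&0&\delta\epsilon_1P\\ \star&\star&-\epsilon_1&0&0\\ \star&\star&\star&-P+\epsilon_2I&0\\ \star&\star&\star&\star&-\epsilon_2I\end{bmatrix}\prec0. \tag{3}$$

*Let $G_K:=Y^\top P^{-1}$, $K:=U_{0,T}G_K$ and $\mathcal E:=\{x:x^\top P^{-1}x\le1\}$. For every $\|\Delta\|\le\delta$, the map*

$$x\mapsto(X_{1,T}-\Delta V_{0,T}+\Delta xU_{0,T})G_Kx$$

*strictly decreases $x^\top P^{-1}x$ on $\mathcal E\setminus\{0\}$. For $\Delta=D$, this map is (2) with $u=Kx$.*

To isolate the role of Assumption 1, we use the pulse experiment

$$T=n+1,\qquad x(0)=0,\qquad u(0)=1,\qquad u(1)=\dots=u(n)=0. \tag{4}$$

Arbitrary experiments are treated in Corollary 1.

**Lemma 1.** *The data from (4) determine $(A,B)$ and do not depend on $D$. For these data, $(P,K,\epsilon_1,\epsilon_2)$ arises from Fact 1 if and only if*

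$$\begin{gathered}0\prec\delta^2\epsilon_1P\prec\epsilon_2I\prec P,\\ \epsilon_1^{-1}K^\top K+(A+BK)^\top(P-\epsilon_2I)^{-1}(A+BK)\prec P^{-1}.\end{gathered} \tag{5}$$

*Proof.* For any $D$, we have $x(t)=A^{t-1}B$ for $t\ge1$ and $V_{0,T}=0$. The matrix $Z:=\left[\begin{smallmatrix}X_{0,T}\\U_{0,T}\end{smallmatrix}\right]$ is invertible by controllability. Hence $[A\ B]=X_{1,T}Z^{-1}$, and $Y$ corresponds to $(P,K)$ through $ZY^\top=\left[\begin{smallmatrix}P\\KP\end{smallmatrix}\right]$. Inequality (3) splits into the blocks $\{2,5\}$ and $\{1,3,4\}$, whose Schur complements give (5). ∎

Call $S\subset\mathbb R^n$ *robustly invariant* if every $x\in S$ has an *admissible* input, that is, a $u$ such that $Ax+Bu+Dxu\in S$ for all $\|D\|\le\delta$. We define five radii, each as the supremum of the numbers $r$ with the stated property.

- $r_{\rm LMI}$: the ball $\mathbb B_r$ lies in an ellipsoid $\mathcal E$ obtained from (5).
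- $r_{\rm CVX}$: it lies in a bounded convex robustly invariant set.
- $r_{\rm ROB}$: it lies in a bounded robustly invariant set.
- $r_{\rm AD}$ (adaptive): one causal controller $(x_0,\dots,x_t)\mapsto u_t$ achieves $x_t\to0$ for all $x_0\in\mathbb B_r$ and all constant $\|D\|\le\delta$.
- $r_{\rm MB}$ (model-based): for each $x_0\in\mathbb B_r$ and each constant $\|D\|\le\delta$, some input sequence achieves $x_t\to0$.

Fact 1 and Lemma 1 give

$$r_{\rm LMI}\le r_{\rm CVX}\le r_{\rm ROB},\qquad r_{\rm LMI}\le r_{\rm AD}\le r_{\rm MB}. \tag{6}$$

**Problem 1.** For fixed $(\lambda,F,b)$, find the order of these radii as $\sigma\to0$, and controllers that attain it.

**Remark 1.** Multiplying $(x,u)$ by $\delta$, and $(P,\epsilon_1,\epsilon_2)$ by $\delta^2$, shows that all five radii are proportional to $1/\delta$. We take $\delta=1$ in all remaining lemmas.

**Remark 2.** For a given $A$ with simple eigenvalues, the vectors $B$ for which stabilizability fails form a finite union of subspaces. The hyperplanes among them correspond to real unstable eigenvalues. Assumption 2 describes, in modal coordinates, an approach to a generic point of such a hyperplane.

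## 3. Largest basin of attraction guaranteed by the norm bound

We begin with what the design of [1] achieves.

**Lemma 2.** $r_{\rm LMI}\gtrsim\sigma^2$.

*Proof.* Fix $\bar K$ such that $\bar A:=A+\bar B\bar K$ is Schur stable, and $\bar P\succ0$ with $\bar A^\top\bar P^{-1}\bar A\prec\bar P^{-1}$. For a small fixed $\theta>0$,

$$\theta I\prec\bar P,\qquad \theta\bar K^\top\bar K+\bar A^\top(\bar P-\theta I)^{-1}\bar A\prec\bar P^{-1}.$$

With $s:=\theta^2\sigma^2/(2\|\bar P\|)$, set

$$P=s\Lambda\bar P\Lambda,\qquad K=\bar K\Lambda^{-1},\qquad \epsilon_1=s/\theta,\qquad \epsilon_2=s\theta\sigma^2.$$

Since $\sigma^2I\preceq\Lambda^2\preceq I$, we have $\epsilon_1P\prec\epsilon_2I$ and $P-\epsilon_2I\succeq s\Lambda(\bar P-\theta I)\Lambda\succ0$. Together with $A+BK=\Lambda\bar A\Lambda^{-1}$, this gives (5). The ellipsoid contains the ball of radius $\sqrt{\epsilon_2}\asymp\sigma^2$. ∎

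For upper bounds, we let the uncertainty push on the weak mode only. Given $x\ne0$ and $u$, one of the matrices $D=\pm e_1x^\top/|x|$ produces a successor with $z^+=Fz+bu$ and

$$|y^+|=|\lambda y+\sigma u|+|u||x|\ \ge\ |\lambda||y|+|u|(|x|-\sigma). \tag{7}$$

We call it the *worst successor*. By (7), the input can restrain $y$ only when $|x|<\sigma$. The next lemma shows that restraining $y$ nevertheless makes $z$ large, and that a convex set cannot accommodate both effects.

**Lemma 3.** *Let $S$ be robustly invariant with $h:=\sup_{x\in S}|y|<\infty$. There are constants $c_1,C_1$ such that, if $h\ge C_1\sigma^2$, then $S$ contains a point $x_1$ with*

$$|y_1|\ge c_1h^2/\sigma,\qquad|\zeta_1|\ge c_1h/\sigma. \tag{8}$$

*If $S$ is convex, then $h\lesssim\sigma^2$.*

*Proof.* We may assume $h>0$. Put $c_0:=|\lambda|^{1/2}-1$. Let $x\in S$ satisfy $|y|\ge|\lambda|^{-1/2}h$, and let $u$ be admissible. By (7), both $|\lambda y+\sigma u|$ and $|u||x|$ are at most $h$. Hence

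$$|u|\ge c_0h/\sigma,\qquad|x|\le\sigma/c_0. \tag{9}$$

The worst successor $x_1$ satisfies $|y_1|\ge|u||y|$ and $|\zeta_1|\ge|\beta||u|-\rho|x|$. This gives (8) with $C_1:=2\rho/(|\beta|c_0^2)$ and a suitable $c_1$.

Now let $S$ be convex and $h\ge C_1\sigma^2$. Define $\theta$ by $1-3\theta=|\lambda|^{-1/2}$, and take $\bar x\in S$ with $|\bar y|\ge(1-\theta)h$. The point $\hat x:=(1-\theta)\bar x+\theta x_1\in S$ has $|\hat y|\ge(1-3\theta)h$. Thus (9) applies to both $\bar x$ and $\hat x$, and $\theta|x_1|\le2\sigma/c_0$. By (8), $h\lesssim\sigma^2$. ∎

A nonconvex set can contain $x_1$ without containing the segment that leads to it. From $x_1$, the controller has a choice. Cancelling $z$ early injects a large error into $y$, whereas waiting for $z$ to decay lets $y_1$ grow. The next lemma quantifies this tradeoff for every strategy.

**Lemma 4.** *Let $S$ be robustly invariant with $h:=\sup_{x\in S}|y|<\infty$. Then $h\lesssim\sigma^2$ if $\rho>1$, and $h\lesssim\sigma^\gamma$ if $\rho<1$.*

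*Proof.* Set

$$R:=h/\sigma^2,\qquad\bar\rho:=\min\{\rho,1\},\qquad C_2:=\max\{1,\,C_1,\,4(1+\rho|\beta|)/c_1^2\}.$$

If $R<C_2$, there is nothing to prove. Otherwise, start from the point $x_1$ in (8) and generate $x_2,x_3,\ldots\in S$ by admissible inputs and worst successors.

Suppose that $|\zeta_j|\ge2\sigma$ for $j=1,\dots,t$. For these $j$ we have $|x_j|-\sigma\ge|\zeta_j|/2$, and iterating (7) gives

$$h\ge|y_{t+1}|\ge|\lambda|^t|y_1|+\frac12\sum_{j=1}^t|u_j||\zeta_j|. \tag{10}$$

From $\zeta_{j+1}=\nu\zeta_j+\beta u_j$ we obtain

$$|\zeta_{j+1}|^2\ge\bar\rho^2|\zeta_j|^2-2\rho|\beta||u_j||\zeta_j|.$$

The sum in (10) is at most $2h$, and $|\zeta_1|^2\ge c_1^2Rh$. Therefore

$$|\zeta_{t+1}|^2\ge\big(c_1^2\bar\rho^{2t}R-4\rho|\beta|\big)h.$$

If $\bar\rho^{2t}R\ge C_2$, the right-hand side is at least $4h\ge4\sigma^2$.

By induction from $t=0$, the condition $\bar\rho^{2t}R\ge C_2$ thus implies $|\zeta_j|\ge2\sigma$ for all $j\le t+1$. Then (8) and (10), the latter with $t+1$ in place of $t$, yield

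$$c_1|\lambda|^{t+1}R\,\sigma\le1. \tag{11}$$

If $\rho>1$, then (11) holds for all $t$, which is impossible.

If $\rho<1$, take the largest $t$ with $\rho^{2t}R\ge C_2$, and put $\alpha:=\ln|\lambda|/\ln(\rho^{-2})$. Then $|\lambda|^{t+1}=(\rho^{-2(t+1)})^\alpha>(R/C_2)^\alpha$. By (11), $R\lesssim\sigma^{-1/(1+\alpha)}$. Since $2-1/(1+\alpha)=\gamma$, the claim follows. ∎

For $\rho<1$, this proof suggests a controller: apply one pulse, wait, and cancel what is left of $z$ when the two errors balance. Let

$$N:=\left\lceil\frac{\ln(1/\sigma)}{\ln(|\lambda|/\rho^2)}\right\rceil,\qquad L:=N+n-1.$$

Given the state $x_0$ at the start of a period of length $L$, set $u_1=\dots=u_{N-1}=0$ and, with $v:=(u_N,\dots,u_{L-1})$,

$$\begin{bmatrix}u_0\\v\end{bmatrix}=-\begin{bmatrix}A^{L-1}B&A^{n-2}B&\cdots&AB&B\end{bmatrix}^{-1}A^Lx_0. \tag{12}$$

By Lemma 1, these gains can be computed from the data.

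**Lemma 5.** *Let $\rho<1$ and let $\sigma$ be small. Then (12) is well defined, and there is $r\asymp\sigma^\gamma$ such that $|x_L|\le|x_0|/2$ for all $x_0\in\mathbb B_r$. This holds even if $D$ varies with time within $\|D\|\le1$.*

*Moreover, there are a compact set $S\supset\mathbb B_r$ and a static, possibly discontinuous, feedback under which $S$ is invariant and the origin is exponentially stable on $S$, for all such $D$.*

*Proof.* Let $\bar x_t$ be the solution for $D=0$ with the same initial state and inputs. Formula (12) expresses the condition $\bar x_L=0$. Define

$$\mathcal C:=[F^{n-2}b\ \cdots\ b],\qquad \omega:=\lambda^{1-L}[\lambda^{n-2}\ \cdots\ 1]\,\mathcal C^{-1}F^{L-1}.$$

Then $\bar x_L=0$ reads

$$v=-\mathcal C^{-1}F^{L-1}(Fz_0+bu_0),\qquad(1-\omega b)u_0=-\lambda y_0/\sigma+\omega Fz_0.$$

Since $F$ is diagonalizable, $\|F^t\|\lesssim\rho^t$. Hence $\omega\to0$ as $\sigma\to0$, and these equations have a unique solution.

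The choice of $N$ gives

$$|\lambda|^N/\sigma\asymp\rho^{2N}/\sigma^2\asymp\sigma^{-\gamma}.$$

Thus $|u_0|\lesssim|x_0|/\sigma$ and $|v|\lesssim\sigma^{-\gamma/2}|x_0|$. Running the linear system backward from $\bar x_L=0$ gives $|\bar x_t|\lesssim|v|$ for $N\le t\le L$.

Let $|x_0|\le\sigma^\gamma$, so that $|v|\lesssim1$, and put $\tilde x_t:=x_t-\bar x_t$. Before time $N$, only $u_0$ activates the bilinear term. Therefore

$$|\tilde x_N|\le\|A^{N-1}\||x_0||u_0|\lesssim\sigma^{-\gamma}|x_0|^2.$$

In each of the remaining $n-1$ steps,

$$|\tilde x_{t+1}|\le(\|A\|+|v|)|\tilde x_t|+|v||\bar x_t|,\qquad |v||\bar x_t|\lesssim\sigma^{-\gamma}|x_0|^2.$$

Hence $|x_L|=|\tilde x_L|\le C_3\sigma^{-\gamma}|x_0|^2$ for some $C_3\ge1$. We take $r:=\sigma^\gamma/(2C_3)$.

For the static feedback, let $\mathcal R_t(\xi)$ be the set of states reached at time $t$ from $x_0=\xi$ under (12) and time-varying $\|D\|\le1$. Let $S$ be the union of these sets over $\xi\in\mathbb B_r$ and $0\le t<L$. It is compact. For $x\in S$, define

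$$W(x):=\min\{2^{-t/L}|\xi|:\ \xi\in\mathbb B_r,\ 0\le t<L,\ x\in\mathcal R_t(\xi)\},$$

where the minimum exists by compactness. At $x$, select a minimizer $(\xi,t)$ and apply the input scheduled for time $t$ from $x_0=\xi$.

If $t<L-1$, then $x^+\in\mathcal R_{t+1}(\xi)$. If $t=L-1$, then $|x^+|\le|\xi|/2$. In both cases $x^+\in S$ and $W(x^+)\le2^{-1/L}W(x)$. Finally, $W(x)\le|x|\le M_\sigma W(x)$ on $S$ for some finite $M_\sigma$, because the inputs are linear in $\xi$ and the horizon is finite. This proves exponential stability. ∎

The bounds obtained so far match, and they give our main result.

**Proposition 1.** *Under Assumptions 1 and 2, as $\sigma\to0$,*

$$r_{\rm LMI}\asymp r_{\rm CVX}\asymp\frac{\sigma^2}{\delta},\qquad r_{\rm ROB}\asymp\begin{cases}\sigma^\gamma/\delta&\text{if }\rho<1,\\ \sigma^2/\delta&\text{if }\rho>1.\end{cases}$$

*Each order is attained by an exponentially stabilizing static feedback that depends only on $\delta$ and the data from (4).*

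*Proof.* A set containing $\mathbb B_r$ has $h\ge r$, so Lemmas 3 and 4 give the upper bounds. Lemmas 2 and 5, with (6), give the lower bounds. For the linear feedback of Lemma 2, stability is exponential because $A+BK$ is Schur stable and $\mathcal E$ is a compact subset of the basin. Remark 1 restores $\delta$. ∎

**Remark 3.** Against a time-varying $D$, memory does not improve the order of $r_{\rm ROB}$. Suppose that a causal controller keeps every solution from $\mathbb B_r$ bounded. The states it visits form a robustly invariant set. On this set $|y|\le\sigma/\delta$, since otherwise the worst successors diverge by (7). Lemma 4 then applies.

Richer data may carry information on $D$. If the bound in Assumption 1 has some slack, inequality (3) cannot convert this information into a better exponent.

**Corollary 1.** *Under Assumption 2, let the data come from any noise-free experiment on (2) with $\|D\|<\delta$, and put $\delta':=(\delta^2-\|D\|^2)^{1/2}$. If an ellipsoid $\mathcal E$ from Fact 1 contains $\mathbb B_r$, then $r\lesssim\sigma^2/\delta'$.*

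*Proof.* For $x\in\mathcal E$, let $u:=Kx$ and $a:=V_{0,T}G_Kx$, so that $X_{1,T}G_Kx=Ax+Bu+Da$. Apply Fact 1 to $x$ and $-x$, and use $\mathcal E=-\mathcal E$. It follows that $\mathcal E$ contains the ball centered at $Ax+Bu+Da$ with radius

$$\delta\max_\pm|a\pm xu|\ge\delta\big(|a|^2+|xu|^2\big)^{1/2}\ge\|D\||a|+\delta'|xu|,$$

where the last step is the Cauchy–Schwarz inequality. This ball contains the ball of radius $\delta'|xu|$ centered at $Ax+Bu$. Thus $\mathcal E$ is robustly invariant for the bound $\delta'$, and Proposition 1 applies. ∎

## 4. Comparison with adaptive and model-based solutions

In this section $D$ is constant, and we partition it according to $(y,z)$ as

$$D=\begin{bmatrix}d_{11}&d_{12}\\d_{21}&D_{22}\end{bmatrix}.$$

We first construct two plants for which no input sequence prevents divergence from certain small initial states.

**Lemma 6.**

*(i) If $1<\lambda<\rho^2$, then $r_{\rm MB}\le\dfrac{\rho\,\sigma^2}{2|\beta|(\lambda-1)}$.*

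*(ii) If $F$ has at least two eigenvalues outside the unit circle, then $r_{\rm MB}\lesssim\sigma$.*

*Proof.* (i) Let $k:=1/(2\rho|\beta|)$. Let the only nonzero block of $D$ be given by $d_{12}z=-2k\operatorname{Re}(\bar\beta\nu\zeta)$, so that $\|D\|\le1$. For $\psi:=y+k|\zeta|^2$, the mixed terms cancel, and for every $u$,

$$\psi^+=\lambda y+k\rho^2|\zeta|^2+\sigma u+k|\beta|^2u^2\ge\lambda\psi-\frac{\rho\sigma^2}{2|\beta|}.$$

If $z_0=0$ and $y_0$ exceeds the stated bound, then $\psi_t\to\infty$.

(ii) Projecting onto the unstable modes of $F$ in a real modal basis gives a surjective matrix $\Pi$, with at least two rows, such that $\Pi F=\bar F\Pi$ and $|\bar F\xi|\ge\theta|\xi|$ for some $\theta>1$ and all $\xi$. The vector $a:=\bar F^{-1}\Pi b$ is nonzero by controllability.

Choose $g\neq0$ orthogonal to $a$. The matrix $J:=(ag^\top-ga^\top)/|g|^2$ is skew-symmetric, with $Jg=a$ and $\|J\|=|a|/|g|$. With $\Pi^\dagger$ a right inverse of $\Pi$, set

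$$d_{11}=0,\qquad d_{21}=0,\qquad d_{12}=\sigma a^\top J\Pi/|a|^2,\qquad D_{22}=\Pi^\dagger\bar FJ\Pi.$$

Fix $|g|$ so large that $\|D\|\le1$ for all $\sigma\le1$. In terms of $\xi:=\Pi z$ and $v:=uJ(\xi+g)$, the dynamics give

$$\xi^+=\bar F(\xi+v),\qquad y^+=\lambda y+\sigma a^\top v/|a|^2.$$

Since $v$ is orthogonal to $\xi+g$,

$$|\xi^++g|\ge\theta|\xi+g|-|\bar Fg-g|.$$

A bounded solution must therefore satisfy $|\xi_t+g|\le|\bar Fg-g|/(\theta-1)$ for all $t$. Then $|v_t|=|\bar F^{-1}\xi_{t+1}-\xi_t|\lesssim1$. Boundedness of $y_t$ now forces $|y_0|\le\sigma\sum_{t\ge0}|\lambda|^{-t-1}|v_t|/|a|\lesssim\sigma$. ∎

The first obstruction is a quadratic drift of fixed sign. The next lemma excludes such a drift when $\lambda<0$ or $\lambda>\rho^2$. For a row vector $\phi\ne0$, consider

$$\eta^+=\lambda\eta+(\phi z)u,\qquad z^+=Fz+bu,\qquad(\eta_0,z_0)=0. \tag{13}$$

For $\mathbf u\in\mathbb R^L$, the final values $\eta_L=:\mathcal Q_L(\mathbf u)$ and $z_L=:\mathcal C_L\mathbf u$ are quadratic and linear in $\mathbf u$, respectively.

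**Lemma 7.** *If $\lambda<0$ or $\lambda>\rho^2$, then $\mathcal Q_L$ takes both signs on $\ker\mathcal C_L$ for some $L\ge n$.*

*Proof.* Call a finite input sequence a *loop* if it returns $z$ to zero, and call the final $\eta$ its *value*. Initial zeros do not change the value. It thus suffices to find two loops, of any lengths, whose values have opposite signs.

Let $\lambda>\rho^2$. By controllability, $a:=\phi F^{j-1}b\ne0$ for some $j\ge1$. Apply $u_0=1$, $u_j=\pm1$, and zero at all other times before $N>j$. Then $\eta_N=\pm a\lambda^{N-j-1}$ and $z_N=O(\rho^N)$. A further $n-1$ inputs of size $O(\rho^N)$ close the loop, with value $\pm a\lambda^{N+n-j-2}+O(\rho^{2N})$. For large $N$, both signs occur.

Let $\lambda<0$. Appending a zero multiplies the value of a loop by $\lambda$, so one nonzero value suffices. Suppose that all values vanish. If two input sequences lead to $(\eta,z)$ and $(\eta',z)$, closing them with the same inputs shows that $\eta=\eta'$. Thus $\eta$ is a function of $z$ on the reachable set.

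Every $z$ is reached by $n-1$ inputs that are linear in $z$, so this function is $z^\top Hz$ for a symmetric $H$. By (13),

$$(Fz+bu)^\top H(Fz+bu)=\lambda z^\top Hz+(\phi z)u\qquad\text{for all }z,u.$$

Taking $u=0$ gives $F^\top HF=\lambda H$. The eigenvalues of $H\mapsto F^\top HF$ are products of two eigenvalues of $F$, so $H=0$ by Assumption 2. Then $\phi=0$, a contradiction. ∎

The block $d_{12}$ therefore helps to steer the weak mode. We need this to hold uniformly in $D$, whatever the relative size of $d_{12}$ and $\sigma$.

**Lemma 8.** *If $\lambda<0$ or $\lambda>\rho^2$, there is $c_2$ such that, for every $\|D\|\le1$, each $x_0\in\mathbb B_{c_2\sigma}$ can be steered to zero in finite time.*

*Proof.* Put $\varepsilon:=\sigma+|d_{12}|\le2$ and $\eta:=y/\varepsilon$. The system becomes

$$\eta^+=\lambda\eta+(s+d_{11}\eta+\phi z)u,\qquad z^+=Fz+(b+d\,\eta+D_{22}z)u,$$

with $s:=\sigma/\varepsilon$, $\phi:=d_{12}/\varepsilon$ and $d:=\varepsilon d_{21}$. The parameter $p:=(s,\phi,d_{11},d,D_{22})$ lies in the compact set $\mathcal P$ on which $s\ge0$, $s+|\phi|=1$, and the other three entries have norm at most $2$. This set does not depend on $\sigma$.

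Let $\Phi_L(p,w,\mathbf u)$ be the state reached at time $L$ from $w=(\eta_0,z_0)$. We claim that for each $p\in\mathcal P$ there is $L$ such that $\Phi_L(p,0,\cdot)$ has a regular zero, that is, a zero at which its derivative is surjective.

If $s>0$, the pair $(A,(s,b))$ is controllable, and we take $L=n$ and $\mathbf u=0$.

If $s=0$, then $\phi\neq0$, and we take $L$ from Lemma 7. For $w=0$, induction on time gives

$$\eta_L=\mathcal Q_L(\mathbf u)+O(|\mathbf u|^3),\qquad z_L=\mathcal C_L\mathbf u+O(|\mathbf u|^2).$$

Hence $G(\tau,\mathbf u):=\big(\tau^{-2}\eta_L(\tau\mathbf u),\ \tau^{-1}z_L(\tau\mathbf u)\big)$ is polynomial, with $G(0,\cdot)=(\mathcal Q_L,\mathcal C_L)$. An indefinite quadratic form has a zero at which its derivative is nonzero, as one sees by diagonalizing it. Apply this to $\mathcal Q_L$ restricted to $\ker\mathcal C_L$. Since $\mathcal C_L$ is surjective, we obtain a regular zero of $G(0,\cdot)$. By the implicit function theorem, $G(\tau,\cdot)$ has a regular zero $\mathbf u_\tau$ for small $\tau\ne0$. Then $\tau\mathbf u_\tau$ is a regular zero of $\Phi_L(p,0,\cdot)$, which proves the claim.

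By the implicit function theorem again, $\Phi_L(p',w,\cdot)$ has a zero for all $(p',w)$ near $(p,0)$. A finite cover of $\mathcal P$ yields $c_2>0$ such that every $|w|\le c_2$ can be steered to zero, for every $p\in\mathcal P$. Finally, $|w|\le|x_0|/\sigma$. ∎

It remains to learn $D$ online without losing the order of the radius.

**Lemma 9.** *If $\rho<1$, then $r_{\rm AD}=\infty$. If $\lambda<0$ or $\lambda>\rho^2$, then $r_{\rm AD}\gtrsim\sigma$.*

*Proof.* At time $t$, the controller knows $D$ on $\mathcal X:=\operatorname{span}\{x_j:j<t,\ u_j\ne0\}$. A nonzero input at a state outside $\mathcal X$ increases $\dim\mathcal X$.

Let $\rho<1$. While $y_t\ne0$, use the following rule.

- If $x_t\notin\mathcal X$, apply $u_t=1$. This happens at most $n$ times.
- If $x_t\in\mathcal X$ and the known number $a_t:=\sigma+e_1^\top Dx_t$ is nonzero, apply $u_t=-\lambda y_t/a_t$. This gives $y_{t+1}=0$.
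- Otherwise, apply $u_t=0$.

The last case cannot occur $n+1$ times in a row. Indeed, $\sigma+e_1^\top DA^jx_t=0$ for $j=0,\dots,n$ would give $\sigma\det(I-A)=0$ by the Cayley–Hamilton theorem. So $y$ vanishes in finite time, after which $u=0$ gives $x_t\to0$.

For the second claim, let $r:=c_3\sigma$, with $c_3\le1$ to be chosen, and let $x_0\in\mathbb B_r$. Inputs in $[-r,r]$ keep $|x_t|\le C_4r$ for $t\le n(n+1)$, with $C_4$ independent of $c_3$.

We claim that, within this time window, at most $n$ such inputs lead to a state outside $\mathcal X$ whenever $\mathcal X\ne\mathbb R^n$. Otherwise $x_{t+n}\in\mathcal X$ for all inputs in $[-r,r]^n$. Differentiating at zero input then gives

$$A^{n-1-j}(B+DA^jx_t)\in\mathcal X,\qquad j=0,\dots,n-1.$$

The matrix with columns $A^{n-1-j}B=\Lambda A^{n-1-j}\bar B$ has smallest singular value $\gtrsim\sigma$, and the terms containing $D$ have norm $\lesssim r$. For small $c_3$, these $n$ vectors are independent, a contradiction.

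A shortest exiting sequence passes only through states in $\mathcal X$ before it exits, so the controller can find one from what it knows. It applies this sequence, followed by $u=r$, which increases $\dim\mathcal X$. After at most $n(n+1)$ steps, $D$ is known and $|x|\le C_4c_3\sigma$. For $c_3\le c_2/C_4$, Lemma 8 completes the proof. ∎

**Proposition 2.** *Under Assumptions 1 and 2, as $\sigma\to0$:*

*(i) If $\rho<1$, then $r_{\rm AD}=r_{\rm MB}=\infty$.*

*(ii) If $1<\lambda<\rho^2$, then $r_{\rm AD}\asymp r_{\rm MB}\asymp\sigma^2/\delta$.*

*(iii) In all other cases, $r_{\rm MB}\ge r_{\rm AD}\gtrsim\sigma/\delta$. If, in addition, $A$ has at least three eigenvalues outside the unit circle, then $r_{\rm AD}\asymp r_{\rm MB}\asymp\sigma/\delta$.*

*In particular, $r_{\rm LMI}\asymp r_{\rm MB}$ if and only if $1<\lambda<\rho^2$.*

*Proof.* Item (i) follows from Lemma 9, and item (ii) from Lemmas 2 and 6(i), using (6) in both cases. In item (iii), we have $\lambda<0$ or $\lambda>\rho^2$, so Lemmas 9 and 6(ii) apply. The last claim follows by comparison with Proposition 1. ∎

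## 5. Example

Take $n=2$, $\lambda=2$, $F=1/2$, $b=\delta=1$, and $\sigma=8^{-N}$ with an integer $N\ge3$. Then $\gamma=4/3$.

### 5.1. Act-and-wait solution

The controller (12) has period $N+1$, and its two scheduled inputs are

$$u_0=\frac{-2y_0/\sigma+4^{-N}z_0/2}{1-4^{-N}},\qquad u_N=-2^{-N}(z_0/2+u_0).$$

They satisfy $|u_0|\le2.1\cdot8^N|x_0|$ and $|u_N|\le2.1\cdot4^N|x_0|$. In the notation of Lemma 5, $|\tilde x_N|\le1.05\cdot16^N|x_0|^2$ and $|\bar x_N|\le2.01|u_N|$. For $|x_0|\le16^{-N}/22$, we obtain

$$|x_{N+1}|\le2.01\big(|\tilde x_N|+|u_N|^2\big)\le11\cdot16^N|x_0|^2\le|x_0|/2.$$

Hence $r_{\rm ROB}\ge\sigma^{4/3}/22$.

### 5.2. Comparison with convex certificates

Let $S$ be bounded, convex and robustly invariant, with $h>0$ as in Lemma 3. By (7), every point of $S$ with $|y|>h/2$ has $|x|<\sigma$. Take $\bar x\in S$ with $|\bar y|>7h/8$, and let $x_1$ be its worst successor under an admissible input.

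The point $\frac45\bar x+\frac15x_1$ has $|y|>h/2$, so $|x_1|<9\sigma$. On the other hand, $|z_1|\ge(2|\bar y|-h)/\sigma-\sigma/2$. Letting $|\bar y|\to h$ gives $r_{\rm CVX}\le10\sigma^2$.

### 5.3. Discussion

The radius guaranteed by (12) exceeds that of every convex certificate by a factor of at least $4^N/220$. This bound is larger than $1$ for $N\ge4$, and larger than $10^3$ for $N\ge9$.

The same family shows the transition in Proposition 2. With $F=3/2$, we have $r_{\rm MB}\le\frac34\sigma^2$. With $F=4/3$, the inequality $\lambda<\rho^2$ is reversed and $r_{\rm MB}\gtrsim\sigma$.

The matrix $A$ in the example of [1] has eigenvalues $1\pm\sqrt{0.24}$. Weakening the actuation of its unstable mode would give $\gamma\approx1.23$, against the exponent $2$ of the matrix inequality.

## 6. Conclusions

For single-input bilinear systems with generic spectrum and one weakly actuated real unstable mode, we determined the order of the largest ball that a robustly invariant set can contain under a norm bound on $D$. The design of [1] has the optimal order among convex certificates. It has the optimal order among all bounded robustly invariant sets exactly when $\rho>1$, and among controllers that know $D$ exactly when $1<\lambda<\rho^2$. For $\rho<1$, an act-and-wait controller attains the optimal exponent (1).

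Our constants depend on $(\lambda,F,b)$, and the adaptive controllers rely on exact measurements. The order in Proposition 2(iii) remains undetermined when $A$ has exactly two unstable eigenvalues. Noisy data, several weak modes and several inputs are also left open.

## References

[1] A. Bisoffi, C. De Persis, P. Tesi. Data-based stabilization of unknown bilinear systems with guaranteed basin of attraction. *Systems & Control Letters*, 2020. Statement numbers refer to the April 2020 preprint, arXiv:2004.11630.

[2] M. V. Khlebnikov. Quadratic stabilization of discrete-time bilinear systems. *Automation and Remote Control* 79, 2018.

[3] R. Strässer, J. Berberich, F. Allgöwer. Control of bilinear systems using gain-scheduling: Stability and performance guarantees. arXiv:2304.04486, 2023.

[4] R. Strässer, J. Berberich, F. Allgöwer. Koopman-based control using sum-of-squares optimization: Improved stability guarantees and data efficiency. arXiv:2411.03875, 2024.

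[5] Y. Xie, Z. Xiong, J. Berberich, A. Papachristodoulou, F. Allgöwer. A Koopman set-membership approach for nonlinear data-driven control with stability guarantees. arXiv:2606.01378, 2026.

[6] A. Bisoffi, D. M. Steeman, C. De Persis. Setpoint control of bilinear systems from noisy data. arXiv:2404.03594, 2024.

[7] Y. Sattar, Y. Jedra, R. Strässer, F. Allgöwer, M. Fazel, S. Dean. Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems. arXiv:2609.22338, 2026.

[8] N. Athanasopoulos, G. Bitsoris. Stability analysis and control of bilinear discrete-time systems: A dual approach. *Proc. 18th IFAC World Congress*, 6443–6448, 2011.

[9] L.-L. Xie, L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Transactions on Automatic Control* 45, 2000.

[10] A. Shakouri, M. Heidema, H. J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.

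[11] L. N. Trefethen, A. E. Trefethen, S. C. Reddy, T. A. Driscoll. Hydrodynamic stability without eigenvalues. *Science* 261, 1993.

[12] T. Insperger. Act-and-wait concept for continuous-time control systems with feedback delay. *IEEE Transactions on Control Systems Technology* 14, 2006.

[13] K. Beauchard, F. Marbach. Quadratic obstructions to small-time local controllability for scalar-input differential systems. arXiv:1705.07991, 2017.

[14] B. Hamzi, W. Kang, A. J. Krener. The controlled center dynamics. *Multiscale Modeling & Simulation* 3, 838–852, 2005.

[15] J.-M. Coron. *Control and Nonlinearity*. American Mathematical Society, 2007.

[16] A. A. Agrachev, Yu. L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.
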